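# When Is an Equilibrium in Decision Functions Unique? Rosen's Condition and Projection Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which each player learns a decision function in the span of $d$ basis functions, subject to an expectation constraint. We determine which games have a unique equilibrium for every choice of basis, data and constraints. For an irreducible game and unrestricted $d$, Rosen's weighted monotonicity is necessary as well as sufficient. For fixed $d$, the exact criterion is Rosen's condition on each $d$-dimensional subspace of decision profiles. For games with contractive best responses, this leads to sharp thresholds governed by the projection constants of normed spaces. The critical contraction modulus is $3/4$ for $d=2$, $(\sqrt5-1)/2$ for $d=3$, and $(1+o(1))/\sqrt d$ in general. Above it, even features that are independent of all payoffs can create equilibria that persist as the dataset grows.

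## I. Introduction

A Nash equilibrium (NE) computed from data is most useful when it is the only one. For vector-valued decisions, several conditions ensure this. They include monotonicity of the pseudo-gradient, its weighted version due to Rosen [2], the P-property [3], and contractivity of the best responses [4], [5].

Huang and Hu [1] replace each decision by a function of observed features, taken from a finite-dimensional space and restricted by an expectation constraint. They observe that monotonicity passes from the decisions to the coefficients of these functions, whatever the basis and the data. The regularized game therefore has one equilibrium, and they prove that finite-sample equilibria converge to it almost surely (a.s.).

We ask which other games retain uniqueness under this passage. A game with contractive best responses is a natural candidate. It has one equilibrium if the players ignore the features, and also if they may use arbitrary functions of them. We show that uniqueness can nevertheless fail between these two extremes, and we determine when.

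*Contributions:* First, we give a condition $\mathrm R_d$ that guarantees uniqueness and a.s. convergence with $d$ basis functions. It is necessary once the data may include baseline positions and linear costs (Theorem 1). For unrestricted $d$, no change to the costs is needed, and the condition reduces to Rosen's for irreducible games (Theorem 2). In this sense the monotonicity assumption of [1] can be weakened only by rescaling the players' costs.

Second, we find the exact coupling strength at which weakly coupled games lose uniqueness, as a function of $d$ and as a function of the number of players (Theorem 4). Below the first threshold, the convergence theorem of [1] extends to games that are not monotone under any weights.

Third, for unconstrained players who track a best response, the threshold is exactly the reciprocal of the maximal projection constant in dimension $d$. The same constant decides whether $d$ payoff-irrelevant features can enter an equilibrium (Theorem 5).

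*Related Work:* Ui [6] showed that monotonicity is sufficient for uniqueness in Bayesian games. For large-population linear-quadratic games, Miyashita and Ui [7] gave one sufficient and one necessary condition for uniqueness under all information structures. In both works, strategies are arbitrary measurable functions of signals. We are not aware of an earlier characterization for finite-dimensional spaces of decision functions.

The separation argument in Lemma 1 is classical. For one matrix it underlies the diagonal stability test of [8], and diagonal scalings become necessary in a similar way in robust control [9]. Least-squares fitting is known to destroy maximum-norm contraction in approximate dynamic programming [10]. Equilibria driven by irrelevant signals go back to [11].

Grünbaum [12] conjectured that the maximal projection constant in dimension two is $4/3$, and this was proved in [14]. The general upper bound stated in [13] was proved by Deręgowska and Lewandowska [15], using a rank argument of Bukh and Cox [16]. Proposition 1 adapts that argument to nonsymmetric matrices, which is what expectation constraints require.

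*Notations:* We write $[N]=\{1,\dots,N\}$ and $[s]_+=\max\{s,0\}$. The vector $v^{-i}$ is $v$ without its $i$-th entry, $e_i$ is a standard basis vector, and $[u;v]$ is a vertical stack. For a subspace $V\subseteq\mathbb R^N$, $\operatorname{supp}V$ is the set of coordinates that do not vanish identically on $V$.

## II. Problem Setup and Preliminaries

### A. Games and Learning Environments

Player $i\in[N]$ chooses $z^i\in\mathbb R$ and pays $J^i(z^i;y,z^{-i})$, where $y\in\mathcal Y\subseteq\mathbb R^{n_y}$ is the scenario. We identify the game with its pseudo-gradient $F(z;y)=[\partial J^i/\partial z^i]_{i\in[N]}$. The following assumption is in force throughout.

**Assumption 1.** Each $J^i$ is convex and differentiable in $z^i$. The map $F$ is continuous on $\mathbb R^N\times\mathcal Y$, and no component $F^i$ vanishes identically.

An *environment of order $d$* consists of:

- a compactly supported law of a feature–scenario pair $(X,Y)$;
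- a continuous map $\Phi$ from features to $\mathbb R^d$, which lists the basis functions common to all players;
- continuous functions $h^i(z^i;x,y)$ that are convex in $z^i$;
- constants $R>0$ and $\lambda>0$.

Player $i$ uses the decision function $x\mapsto\langle a^i,\Phi(x)\rangle$. If $A\in\mathbb R^{N\times d}$ has rows $a^i$, the decision profile is $A\Phi(X)$. Player $i$ minimizes its expected cost plus $\frac\lambda2\|a^i\|_2^2$ over
$$\mathbb A^i=\big\{a^i:\ \|a^i\|_2\le R,\ \ \mathbb E\,h^i(\langle a^i,\Phi(X)\rangle;X,Y)\le0\big\}.$$
This is the model of [1]. Letting $h^i$ depend on $x$ adds no generality, since $Y$ may contain a copy of $X$. *Slater's condition* holds if every player can satisfy its expectation constraint strictly within the ball.

The *finite-sample game* replaces the law of $(X,Y)$ by the empirical law of $n$ i.i.d. draws. It is again given by an environment of order $d$.

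### B. Solution Concept and a Motivating Example

The gradient of player $i$'s regularized cost is
$$\mathbb F^i(A)=\mathbb E\big[F^i(A\Phi(X);Y)\,\Phi(X)\big]+\lambda a^i .$$

**Definition 1.** A matrix $A$ with rows $a^i\in\mathbb A^i$ is an *equilibrium* if
$$\langle\mathbb F^i(A),u-a^i\rangle\ge0\qquad\forall u\in\mathbb A^i,\ \forall i\in[N].\tag{1}$$
An environment is *ambiguous* if it satisfies Slater's condition and has two distinct equilibria, each of which is a.s. the limit of equilibria of the finite-sample games as $n\to\infty$.

By convexity, (1) says that $A$ is an NE of the game in coefficients.

A *tracking game of modulus $\gamma$* has costs $J^i=\frac12(z^i-b^i(z;y))^2$, where $b^i$ does not depend on $z^i$ and is $\gamma$-Lipschitz in $z$ for $\|\cdot\|_\infty$. For $\gamma<1$, it has one NE in each scenario. It also has one bounded Bayesian equilibrium under every information structure, because conditional expectations do not increase the $L^\infty$ norm.

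**Example 1.** (Affine Functions of One Feature) Let $X=Y$ equal $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$, and let $\Phi(x)=[1;x]$. Omit the constraints and the regularizer. Two teams each have three players, labeled $j\in\{-1,0,1\}$. In scenario $y$, player $j$ tracks $\frac34\operatorname{sign}(1+3jy)$ times the decision of the other team's player $y$. Suppose that both teams use
$$\hat z^{0}(x)=1,\qquad \hat z^{\pm1}(x)=(1\pm3x)/2 .$$
At $y=-1,0,1$, player $0$ has targets $\frac34(2,1,2)$ and player $1$ has targets $\frac34(-2,1,2)$. The least-squares affine fits are $\hat z^0$ and $\hat z^1$, and player $-1$ is symmetric. Thus every scalar multiple of this profile is an equilibrium, although the modulus is only $3/4$.

## III. Uniqueness Results for General Games

### A. Rosen's Condition on Subspaces

Put
$$D^i(z,v;y)=v^i\big(F^i(z+v;y)-F^i(z;y)\big).$$
*Rosen's condition*, in its non-strict form, asks for weights $r_i>0$ such that $\sum_ir_iD^i(z,v;y)\ge0$ for all $z,v,y$. Equal weights give the monotonicity assumed in [1]. We allow the weights to depend on a subspace of directions.

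**Definition 2.** The game satisfies $\mathrm R_d$ if, for every subspace $V\subseteq\mathbb R^N$ with $1\le\dim V\le d$, there are weights $r_i\ge0$, $i\in\operatorname{supp}V$, not all zero, such that
$$\sum_{i\in\operatorname{supp}V}r_iD^i(z,v;y)\ge0\qquad\forall z\in\mathbb R^N,\ v\in V,\ y\in\mathcal Y.\tag{2}$$

For a single affine map $F(z)=Mz+q$, condition $\mathrm R_1$ says that $M$ is a $P_0$-matrix. Each $\mathrm R_{d+1}$ implies $\mathrm R_d$, the conditions coincide for $d\ge N$, and Rosen's condition implies all of them.

Let $F^\sharp(z;y,o,p)=F(z+o;y)+p$. This is the game whose scenario also specifies baseline positions $o\in\mathbb R^N$ and unit costs $p\in\mathbb R^N$. It satisfies $\mathrm R_d$ exactly when $F$ does.

### B. Characterization of Uniqueness

The proofs for this subsection are in Appendix A.

**Theorem 1.** *Let $d\ge1$.*

*(i) If $F$ satisfies $\mathrm R_d$, then every environment of order $d$, for $F$ or for $F^\sharp$, has at most one equilibrium. Under Slater's condition it has exactly one, $A_\star$. In that case, a.s., the finite-sample game has a unique equilibrium $A_n$ for all large $n$, and $A_n\to A_\star$.*

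*(ii) If $F$ violates $\mathrm R_d$, then $F^\sharp$ has an ambiguous environment of order $d$ with $\Phi(x)=x$.*

With more features, the baselines and unit costs are unnecessary. Call the game *irreducible* if there is no nonempty proper set $S\subset[N]$ such that every $F^i$ with $i\in S$ is independent of the decisions outside $S$.

**Theorem 2.** *If $F$ violates $\mathrm R_N$, then $F$ itself has an ambiguous environment of order $2N$ with $\Phi(x)=x$. Hence a game has at most one equilibrium in every environment if and only if it satisfies $\mathrm R_N$. For an irreducible game, this is equivalent to Rosen's condition.*

Two lemmas support these theorems. The first turns a failure of (2) into finitely many data points on which all the affected players violate monotonicity at once.

**Lemma 1.** *A nonzero subspace $V$ admits no weights as in Definition 2 if and only if there are finitely many $(z_k,v_k,y_k)\in\mathbb R^N\times V\times\mathcal Y$ and probabilities $w_k>0$ such that*
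$$\sum_kw_kD^i(z_k,v_k;y_k)<0\qquad\forall i\in\operatorname{supp}V.\tag{3}$$

The second uses one expectation constraint per player to confine that player to a thin polytope around a segment.

**Lemma 2.** *Let $(X,Y)$ have finite support in $\mathbb R^d\times\mathcal Y$. Take $A\in\mathbb R^{N\times d}$, nonzero vectors $\delta^1,\dots,\delta^N\in\mathbb R^d$, and a nonempty $S\subseteq[N]$. Form $\tilde A$ by adding $\delta^i$ to row $i$ of $A$ for each $i\in S$, and put*
$$\alpha_i=\mathbb E\big[F^i(AX;Y)\langle\delta^i,X\rangle\big],\qquad\tilde\alpha_i=\mathbb E\big[F^i(\tilde AX;Y)\langle\delta^i,X\rangle\big].$$
*Suppose that*
$$\alpha_i>0>\tilde\alpha_i\quad(i\in S),\qquad\qquad\alpha_i,\tilde\alpha_i>0\quad(i\notin S).\tag{4}$$
*Then $F$ has an ambiguous environment of order $d$ with $\Phi(x)=x$.*

## IV. Sharp Thresholds for Weakly Coupled Games

The proofs for this section are in Appendix B.

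### A. Projection Constants

For a finite-dimensional subspace $E$ of a real Banach space, consider the least norm of a linear projection onto $E$. The *maximal projection constant* $\Lambda_d$ is the supremum of this quantity over all Banach spaces and all $E$ of dimension $d$. We use it only through the following formula of Chalmers and Lewicki.

**Theorem 3.** ([14]; see also [15], [17]) *One has*
$$\Lambda_d=\sup\sum_{j,k\in[m]}t_jt_k\,|\langle u_j,u_k\rangle|,\tag{5}$$
*where the supremum is over all $m$, all $u_1,\dots,u_m\in\mathbb R^d$ with $\sum_ku_ku_k^T=\mathrm{Id}$, and all $t\in\mathbb R^m_+$ with $\|t\|_2=1$.*

Expectation constraints lead to a second constant,
$$\kappa_d=\sup_v\ \min_{i:\ \mathbb E(v^i)^2>0}\ \frac{\mathbb E\big[|v^i|\,\|v\|_\infty\big]}{\mathbb E\big[(v^i)^2\big]}.\tag{6}$$
Here $v$ ranges over nonzero, finitely supported random vectors of any length whose values span a space of dimension at most $d$.

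**Proposition 1.** *For every $d\ge1$,*
$$\Lambda_d\le\kappa_d\le\frac{2+(d-1)\sqrt{d+2}}{d+1}.\tag{7}$$
*Both inequalities are equalities for $d\in\{1,2,3,7,23\}$. Both constants are $(1+o(1))\sqrt d$ as $d\to\infty$.*

The statements about $\Lambda_d$ alone are known [15], [19]. The new part is that $\kappa_d$ lies between $\Lambda_d$ and its known upper bound. Table I lists the resulting thresholds.

**Table I: Critical Coupling Strengths**

| $d$ | $1$ | $2$ | $3$ | $7$ | $23$ |
|---|---|---|---|---|---|
| $1/\kappa_d=1/\Lambda_d$ | $1$ | $3/4$ | $(\sqrt5-1)/2$ | $2/5$ | $3/14$ |

### B. Games with Expectation Constraints

**Definition 3.** A game is *$\gamma$-coupled* if there are $\mu_i>0$ such that, for all $i,z,v,y$,
$$D^i(z,v;y)\ge\mu_i|v^i|\big(|v^i|-\gamma\|v^{-i}\|_\infty\big).\tag{8}$$

For continuously differentiable $F$, this holds when $\partial_iF^i\ge\mu_i$ and $\sum_{j\ne i}|\partial_jF^i|\le\gamma\mu_i$. It also holds for tracking games of modulus $\gamma$. It makes the best responses in each scenario $\gamma$-Lipschitz for $\|\cdot\|_\infty$. Who influences whom may vary with the scenario and with the decisions.

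**Theorem 4.** *Let $0<\gamma<1$.*

*(i) Fix $d$. All $\gamma$-coupled games, with any number of players, have at most one equilibrium in every environment of order $d$ if and only if $\gamma\le1/\kappa_d$.*

*(ii) Fix $N\ge2$. All $\gamma$-coupled games with $N$ players have at most one equilibrium in every environment if and only if $\gamma\le2/\sqrt{N+2}$.*

*At or below either threshold, the conclusions of Theorem 1(i) hold. Above it, some tracking game of modulus $\gamma$ with affine targets has an ambiguous environment, of order $d$ in (i) and of order $N$ in (ii).*

For example, with an intercept and one feature, offline learning under Slater's condition converges in every $\frac34$-coupled game, however many players it has. From six players on, some of these games violate Rosen's condition for every choice of weights.

### C. Unconstrained Games and Irrelevant Features

Now consider a tracking game with $\mathbb A^i=\mathbb R^d$ and $\lambda>0$. Let $G=\mathbb E[\Phi(X)\Phi(X)^T]$. The equilibria are the fixed points of the best-response map $T$, whose $i$-th row is the ridge regression
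$$T^i(A)=(G+\lambda\,\mathrm{Id})^{-1}\,\mathbb E\big[\Phi(X)\,b^i(A\Phi(X);Y)\big].$$

**Theorem 5.** *Consider unconstrained tracking games of modulus $\gamma\in(0,1)$.*

*(i) If $\gamma\le1/\Lambda_d$, then for any $d$ basis functions and any law there is exactly one equilibrium. The iterates of $T$ converge to it linearly.*

*(ii) Suppose $\gamma\le1/\Lambda_d$, $X\in\mathbb R^d$ is centered and independent of $Y$, and $\Phi(x)=[1;x]$. Then there is exactly one equilibrium, and its decision functions are constant.*

*(iii) If $\gamma>1/\Lambda_d$, there are a deterministic game with nondecreasing targets $b^i$ and a centered, finitely supported $X\in\mathbb R^d$ with the following property. For either $\Phi(x)=x$ or $\Phi(x)=[1;x]$, and all small $\lambda$, there is a nonconstant equilibrium in addition to the zero equilibrium. It is locally attracting for $T$, and it is a.s. the limit of finite-sample equilibria.*

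Thus one centered irrelevant feature never enters an affine equilibrium. Two can do so exactly when $\gamma>3/4$, even in games with strategic complements.

## V. Conclusion

For irreducible games, uniqueness in decision functions for all bases, data and constraints is equivalent to Rosen's condition. A bound on the number of basis functions admits a larger class of games, and for weakly coupled games its boundary is $1/\kappa_d$. These are worst-case statements over bases and laws. We have evaluated the thresholds exactly only for the five values of $d$ in Table I. Whether $\kappa_d=\Lambda_d$ for every $d$ remains open.

## Appendix

### A. Proofs for General Games

#### 1) Proof of Lemma 1

Clearly (3) rules out (2). Conversely, let $C$ be the convex hull of the vectors $[D^i(z,v;y)]_{i\in\operatorname{supp}V}$ with $z\in\mathbb R^N$, $v\in V$ and $y\in\mathcal Y$. If (3) is impossible, then $C$ is disjoint from the open negative orthant. Hence some $r\ne0$ satisfies $\langle r,c\rangle\ge\langle r,q\rangle$ for all $c\in C$ and all $q$ in that orthant. The right side is bounded above only if $r\ge0$. Letting $q\to0$ gives (2). ∎

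#### 2) Proof of Lemma 2

For each $i$, extend $\delta^i_1=\delta^i$ to a basis $\delta^i_1,\dots,\delta^i_d$ of $\mathbb R^d$, with dual basis $\xi^i_1,\dots,\xi^i_d$. Mix into the law a small mass at each feature $\xi^i_l$, paired with any scenario. Write $\pi^i_l=\mathbb P(X=\xi^i_l)>0$ for the new law. If the added mass and $\lambda>0$ are small, then $\langle\mathbb F^i(A),\delta^i\rangle$ and $\langle\mathbb F^i(\tilde A),\delta^i\rangle$ have the same signs as $\alpha_i$ and $\tilde\alpha_i$. Fix this law and $\lambda$.

Put $\bar a^i=a^i+\delta^i/2$, $\tau_1=1/2$, and $\tau_l=\tau>0$ for $l\ge2$. Define
$$h^i(z^i;x)=\sum_{l\in[d]}\frac{\mathbf 1\{x=\xi^i_l\}}{\pi^i_l\tau_l}\,\big|z^i-\langle\bar a^i,x\rangle\big|-1 .$$
For a coefficient vector $u$, the expectation constraint reads
$$\sum_l|\langle u-\bar a^i,\xi^i_l\rangle|/\tau_l\le1 .$$
It holds strictly at $\bar a^i$, and it defines the polytope with vertices $\bar a^i\pm\tau_l\delta^i_l$. Choose $R$ so that all these polytopes lie in the open ball of radius $R$.

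For small $\tau$, the signs in (4) show that $a^i$ is the only vertex minimizing $\langle\mathbb F^i(A),\cdot\rangle$. Likewise, $\tilde a^i$ is the only vertex minimizing $\langle\mathbb F^i(\tilde A),\cdot\rangle$. Hence $A$ and $\tilde A$ are distinct equilibria.

In the finite-sample game, the vertices are $\bar a^i\pm(\pi^i_l/\hat\pi^i_l)\tau_l\delta^i_l$, where $\hat\pi^i_l$ is the empirical frequency of $\xi^i_l$. Almost surely these vertices converge to the original ones, and the empirical gradients converge locally uniformly. The finitely many strict inequalities between vertices therefore hold for all large $n$. The corresponding vertex profiles are finite-sample equilibria converging to $A$ and $\tilde A$. ∎

#### 3) Proof of Theorem 1

*(i)* Since $F^\sharp$ also satisfies $\mathrm R_d$, it suffices to treat $F$. Suppose that $A\ne\tilde A$ are equilibria, and let $V$ be the range of $\tilde A-A$. Then $1\le\dim V\le d$ and $\operatorname{supp}V=\{i:\tilde a^i\ne a^i\}$. Adding player $i$'s two inequalities (1) gives
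$$\mathbb E\,D^i\big(A\Phi(X),(\tilde A-A)\Phi(X);Y\big)\le-\lambda\|\tilde a^i-a^i\|_2^2<0$$
for every $i\in\operatorname{supp}V$. The weighted sum of these inequalities contradicts (2).

Now assume Slater's condition. The feasible sets are nonempty, compact and convex, so an equilibrium $A_\star$ exists [3, Cor. 2.2.5]. All integrands are continuous on compact sets. By the uniform law of large numbers, the empirical gradients and constraint functions a.s. converge uniformly on the product of the balls.

On this event, each strictly feasible profile is empirically feasible for all large $n$. Thus $A_n$ exists for large $n$, and it is unique by the first paragraph. Every cluster point of $(A_n)$ is feasible and satisfies (1) for all strictly feasible $u$. Such $u$ are dense in $\mathbb A^i$ by convexity. Hence every cluster point equals $A_\star$, and $A_n\to A_\star$.

*(ii)* Take a subspace $V$ at which $\mathrm R_d$ fails, let $S=\operatorname{supp}V$, and take the data in (3). Choose $\Delta\in\mathbb R^{N\times d}$ with range $V$, and points $x_k$ with $\Delta x_k=v_k$. For $i\in S$, let $\delta^i$ be row $i$ of $\Delta$. For $i\notin S$, let $\delta^i=\delta^{i_0}$ for a fixed $i_0\in S$.

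Give probability $w_k$ to the feature $x_k$ paired with the scenario $(y_k,z_k,p_k)$ of $F^\sharp$, where the $p_k$ are still to be chosen. In Lemma 2 take $A=0$, so that $\tilde A=\Delta$. By (3),
$$\tilde\alpha_i-\alpha_i=\sum_kw_kD^i(z_k,v_k;y_k)<0\qquad(i\in S).$$
The unit costs add the same number $\sum_kw_kp^i_k\langle\delta^i,x_k\rangle$ to $\alpha_i$ and $\tilde\alpha_i$. By (3), for each $i$ some $\langle\delta^i,x_k\rangle$ is nonzero. This number can therefore be prescribed separately for every player. Choose it so that (4) holds, and apply Lemma 2 to $F^\sharp$. ∎

#### 4) Proof of Theorem 2

Take $V$, $S$ and the data in (3) as above. Give weight $w_k$ to the feature $x_k=[z_k;v_k]\in\mathbb R^{2N}$ paired with $y_k$. In Lemma 2 take $a^i=e_i$ and $\delta^i=e_{N+i}$. Then $Ax_k=z_k$ and $\tilde Ax_k=z_k+v_k$. Hence $\tilde\alpha_i<\alpha_i$ for $i\in S$, while $\alpha_i=\tilde\alpha_i=0$ for $i\notin S$.

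Put $\beta_i=-(\alpha_i+\tilde\alpha_i)/2$ for $i\in S$ and $\beta_i=1$ otherwise. Adding $\beta_i$ to both $\alpha_i$ and $\tilde\alpha_i$ would give (4). We produce this shift with one more atom per player.

By Assumption 1, there is $(\zeta_i,y_i')$ with $f_i=F^i(\zeta_i;y'_i)\ne0$. Add the feature $[\zeta_i;\varepsilon(\beta_i/f_i)e_i]$, paired with $y_i'$, with weight $1/\varepsilon$. This atom contributes nothing to $\alpha_j$ or $\tilde\alpha_j$ for $j\ne i$. It contributes $\beta_i$ to $\alpha_i$ and, by continuity, $\beta_i+o(1)$ to $\tilde\alpha_i$ as $\varepsilon\downarrow0$. So (4) holds for small $\varepsilon$, and normalizing the weights preserves it. Lemma 2 gives the first claim, and Theorem 1(i) then gives the second.

Finally, suppose $\mathrm R_N$ holds. Let $r$ be the weights for $V=\mathbb R^N$, and let $S'=\{i:r_i>0\}$. Fix $i\in S'$ and a vector $v$ that vanishes on $S'$. Applying (2) to $v+\varepsilon e_i$ gives
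$$\varepsilon\big(F^i(z+v+\varepsilon e_i;y)-F^i(z;y)\big)\ge0\qquad\forall\varepsilon\in\mathbb R .$$
Divide by $|\varepsilon|$ and let $\varepsilon\to0$ from each side. This yields $F^i(z+v;y)=F^i(z;y)$. Irreducibility forces $S'=[N]$, which is Rosen's condition. The reverse implication is immediate. ∎

### B. Proofs for the Thresholds

#### 1) An Auxiliary Construction

**Lemma B.1.** *For every $\rho_0<\Lambda_d$ there are $\rho>\max\{\rho_0,0\}$, vectors $u_1,\dots,u_m\in\mathbb R^d$ with $\sum_ku_ku_k^T=\mathrm{Id}$, a unit vector $t$ with positive entries, and signs $\sigma_{jk}$, such that the vectors $c_j=\rho^{-1}\sum_kt_k\sigma_{jk}u_k$ satisfy*
$$\max_j|\langle c_j,u_l\rangle|=\langle c_l,u_l\rangle=t_l\qquad\forall l\in[m].\tag{B.1}$$

*Proof.* By (5), there is an orthogonal projection $P=[\langle u_j,u_k\rangle]$ of rank $d$ such that the largest eigenvalue of $[|P_{jk}|]$ exceeds $\rho_0$. After appending a zero vector, we may assume $m>d$.

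Each entry of $U(U^TU)^{-1}U^T$ is a rational function of $U\in\mathbb R^{m\times d}$. The $(j,k)$ entry is positive when $U$ has full rank and its rows $j$ and $k$ are equal and nonzero, so it is not identically zero. A small perturbation of $P$ therefore makes all its entries nonzero and keeps the largest eigenvalue above $\rho_0$.

Let $(\rho,t)$ be the Perron eigenpair of $[|P_{jk}|]$, and put $\sigma_{jk}=\operatorname{sign}P_{jk}$. Then
$$|\langle c_j,u_l\rangle|\le\rho^{-1}\sum_kt_k|P_{kl}|=t_l=\langle c_l,u_l\rangle .\qquad∎$$

#### 2) Proof of Proposition 1

*Lower bound.* With the data of Lemma B.1, let $v=[\langle c_j,u_k\rangle/t_k]_{j\in[m]}$ with probability $t_k^2$. Its values span at most $d$ dimensions, and $\|v\|_\infty=1$ by (B.1). Moreover,
$$\mathbb E(v^j)^2=\|c_j\|_2^2>0,\qquad\mathbb E|v^j|\ge\sum_kt_k\sigma_{jk}\langle c_j,u_k\rangle=\rho\|c_j\|_2^2 .$$
Hence $\kappa_d\ge\rho$, and so $\kappa_d\ge\Lambda_d$.

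*Upper bound.* Let $v$ take the nonzero values $v_k$ with probabilities $w_k$, and let $\kappa$ be the minimum in (6). Replace $v_k$ by $\pm v_k/\|v_k\|_\infty$, and $w_k$ by probabilities $\nu_k\propto w_k\|v_k\|_\infty^2$. This changes none of the ratios. We may thus assume that $\|v_k\|_\infty=v_k^{i(k)}=1$ for some index $i(k)$.

The matrix $B_{kl}=v_l^{i(k)}$ has rank at most $d$, unit diagonal, and entries in $[-1,1]$. It need not be symmetric. Write $\operatorname{av}f(B)=\sum_{k,l}\nu_k\nu_lf(B_{kl})$ for entrywise averages. Averaging the inequalities $\mathbb E|v^{i(k)}|\ge\kappa\,\mathbb E(v^{i(k)})^2$ over $k$ gives
$$\operatorname{av}|B|\ge\kappa\operatorname{av}B^2 .\tag{B.2}$$

We claim that if $W$ has unit diagonal and rank at most $\ell$, then
$$\operatorname{av}(W-\theta)^2\ge(1-\theta)^2/\ell\qquad(0\le\theta\le1).\tag{B.3}$$
Let $\tilde W=[\sqrt{\nu_k\nu_l}\,W_{kl}]$ and $e=[\sqrt{\nu_k}]_k$, and let $\Pi$ be the orthogonal projection onto the range of $\tilde W$. Then
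$$\operatorname{tr}\big(\Pi(\tilde W-\theta ee^T)\big)=1-\theta\|\Pi e\|_2^2\ge1-\theta .$$
Since $\|\Pi\|_F^2\le\ell$ and $\|\tilde W-\theta ee^T\|_F^2=\operatorname{av}(W-\theta)^2$, the Cauchy–Schwarz inequality proves (B.3).

Taking $W=B$ and $\theta=0$ gives $\operatorname{av}B^2\ge1/d$. Next, write $B_{kl}=\langle p_k,q_l\rangle$ with $p_k,q_l\in\mathbb R^d$. Then $B_{kl}^2=\langle p_kp_k^T,q_lq_l^T\rangle$, so the matrix $[B_{kl}^2]$ has rank at most $\ell=d(d+1)/2$. Put $s=\sqrt{d+2}$ and $\varphi=1/s$. By $|B_{kl}|\le1$ and (B.3),
$$(1+\varphi)^2\operatorname{av}(|B|-\varphi)^2\ge\operatorname{av}(B^2-\varphi^2)^2\ge(1-\varphi^2)^2/\ell .$$
Expanding the square on the left yields
$$2\varphi\operatorname{av}|B|\le\operatorname{av}B^2+\eta,\qquad\eta=\frac1{s^2}\Big(1-\frac{(s-1)^2}{\ell}\Big).$$
Since $(s-1)^2=d+3-2s\le d\le\ell$, we have $0\le\eta\le d\eta\operatorname{av}B^2$. Together with (B.2), this gives
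$$\kappa\le\frac s2(1+d\eta)=\frac2{d+1}+\frac{(d+1)^2-(d+3)}{s(d+1)}=\frac{2+(d-1)s}{d+1}.$$

*Equality and asymptotics.* The case $d=1$ is immediate. An equiangular tight frame consists of $m$ unit vectors in $\mathbb R^d$ whose outer products sum to $(m/d)\mathrm{Id}$ and whose pairwise inner products are $\pm\varphi$. By (5) with constant $t$, such a frame gives
$$\Lambda_d\ge\frac dm\big(1+(m-1)\varphi\big).$$
Frames with $m=d(d+1)/2$ and $\varphi=1/\sqrt{d+2}$ exist for $d=2,3,7,23$ [18]. For them this lower bound equals the right side of (7).

For every odd prime $q$, there is a frame with $d=q^2-q+1$, $m=q^3+1$ and $\varphi=1/q$ [20]. It gives $\Lambda_d\ge(q^2+1)/(q+1)\ge q-1$. By (5), $\Lambda_d$ is nondecreasing in $d$, and the ratio of consecutive primes tends to $1$. Hence $\Lambda_d\ge(1-o(1))\sqrt d$, which matches (7). ∎

#### 3) Proof of Theorem 4

*At or below the thresholds.* Suppose that a $\gamma$-coupled game violates $\mathrm R_d$. Let $v=v_k$ with probability $w_k$, as in (3). By (8),
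$$\mathbb E(v^i)^2<\gamma\,\mathbb E\big[|v^i|\,\|v\|_\infty\big]\qquad\forall i\in\operatorname{supp}V .$$
Thus $\gamma\kappa_d>1$. Consequently $\gamma\le1/\kappa_d$ implies $\mathrm R_d$, and Theorem 1(i) applies.

For (ii), order the entries of a vector so that $|v^1|\ge\dots\ge|v^N|$. Then
$$\sum_i|v^i|\,\|v^{-i}\|_\infty=|v^1|\Big(2|v^2|+\sum_{i\ge3}|v^i|\Big)\le\sqrt{N+2}\,|v^1|\,\|v^{-1}\|_2\le\frac{\sqrt{N+2}}2\|v\|_2^2 .\tag{B.4}$$
If $\gamma\le2/\sqrt{N+2}$, then (8) and (B.4) give Rosen's condition with $r_i=1/\mu_i$.

*Above the thresholds.* In each case there is a finitely supported random vector $v$ with
$$\mathbb E(v^i)^2<\gamma\,\mathbb E\big[|v^i|\,\|v^{-i}\|_\infty\big]\qquad\text{for all }i.\tag{B.5}$$
For (i), choose $v$ in (6) with minimum greater than $1/\gamma$. Delete its identically zero coordinates and duplicate the others. This preserves the dimension of its span and makes $\|v^{-i}\|_\infty=\|v\|_\infty$. For (ii), take a uniformly random permutation of $(\sqrt{N+2},2,1,\dots,1)$. This vector attains equality in (B.4), so (B.5) follows by symmetry.

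Use one scenario $k$ for each value $v_k$ of $v$. Choose $j=j(i,k)\ne i$ with $|v_k^j|=\|v_k^{-i}\|_\infty$, and set
$$b^i(z;k)=\gamma\operatorname{sign}(v_k^iv_k^j)\,z^j .$$
In this tracking game, $D^i(0,v_k;k)=(v^i_k)^2-\gamma|v_k^i|\,\|v_k^{-i}\|_\infty$. So (B.5) is exactly (3) for $V=\operatorname{span}\{v_k\}$. The game violates $\mathrm R_d$ in (i) and $\mathrm R_N$ in (ii). Theorem 1(ii) gives an ambiguous environment for $F^\sharp$, which is again a tracking game of modulus $\gamma$ with affine targets. ∎

#### 4) Proof of Theorem 5

Let $\psi=(G+\lambda\,\mathrm{Id})^{-1/2}\Phi(X)$ and $\theta=\|G\|/(\|G\|+\lambda)<1$, so that $\mathbb E\psi\psi^T\preceq\theta\,\mathrm{Id}$. Let primes denote an independent copy. We claim that every nonnegative square-integrable function $g$ of $(X,Y)$ satisfies
$$\mathbb E\big[gg'\,|\langle\psi,\psi'\rangle|\big]\le\theta\Lambda_d\,\mathbb Eg^2 .\tag{B.6}$$
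This is trivial if $\theta=0$. Otherwise, suppose first that $(g,\psi)$ takes finitely many values $(g_k,\psi_k)$ with probabilities $w_k$. Put $u_k=\sqrt{w_k/\theta}\,\psi_k$ and $t_k=\sqrt{w_k}\,g_k$. Append vectors with $t_k=0$ until $\sum_ku_ku_k^T=\mathrm{Id}$, and apply (5). In general, approximate $(g,\psi)$ in $L^2$ by conditional expectations on finite partitions. These preserve the bound on $\mathbb E\psi\psi^T$, and both sides of (B.6) pass to the limit.

The kernel $|\langle\psi,\psi'\rangle|$ is symmetric and nonnegative, so its integral operator has $L^2$ norm at most $\theta\Lambda_d$. Put
$$\|A\|_*=\big(\mathbb E\|A\Phi(X)\|_\infty^2\big)^{1/2}.$$
Let $f$ be a square-integrable $\mathbb R^N$-valued function of $(X,Y)$, and let $C$ have rows $(G+\lambda\,\mathrm{Id})^{-1}\mathbb E[\Phi(X)f^i]$. Then $\|C\Phi(X)\|_\infty\le\mathbb E'\big[|\langle\psi,\psi'\rangle|\,\|f'\|_\infty\big]$, and therefore
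$$\|C\|_*\le\theta\Lambda_d\big(\mathbb E\|f\|_\infty^2\big)^{1/2}.\tag{B.7}$$

*(i)* Apply (B.7) to $f=b(A\Phi(X);Y)-b(\tilde A\Phi(X);Y)$. This gives
$$\|T(A)-T(\tilde A)\|_*\le\theta\gamma\Lambda_d\,\|A-\tilde A\|_*,\qquad\theta\gamma\Lambda_d<1 .$$
The map $T$ takes values in the space of matrices whose rows lie in the range of $G$. On that space $\|\cdot\|_*$ is a norm, so the contraction principle applies.

*(ii)* Write an equilibrium as $x\mapsto c+Ax$, and let $\Sigma=\mathbb EXX^T$. Since $X$ is centered and independent of $Y$, the slopes satisfy
$$a^i=(\Sigma+\lambda\,\mathrm{Id})^{-1}\,\mathbb E\big[X\big(b^i(c+AX;Y)-b^i(c;Y)\big)\big].$$
Apply (B.7) to the $d$ basis functions $x_1,\dots,x_d$. It gives $\|A\|_*\le\theta\gamma\Lambda_d\|A\|_*$, so $AX=0$ a.s. The displayed equation then gives $A=0$. The equilibria are therefore the constant profiles with $c=(1+\lambda)^{-1}\mathbb E\,b(c;Y)$. This equation has exactly one solution because $\gamma<1$.

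*(iii) The features.* Apply Lemma B.1 with $\rho_0=1/\gamma$. Choose $M>1$ with $(M+1)/(M-1)<\gamma\rho$, and put $x_k=M^ku_k/t_k$. Let $X$ equal each of $\pm x_k$ with probability $t_k^2/(2M^{2k})$, and $0$ otherwise. Then $\mathbb EX=0$ and $\mathbb EXX^T=\mathrm{Id}$. Denote the support by $\mathcal X$.

*The players.* For each $j\in[m]$ and $\epsilon\in\{-1,1\}$, create two players $i$ with
$$a^i=\epsilon c_j,\qquad g^i(\pm x_k)=\pm\epsilon\sigma_{jk}M^k/\rho,\qquad g^i(0)=0 .$$
Then $\mathbb Eg^i(X)=0$ and $\mathbb E[Xg^i(X)]=a^i$. So $x\mapsto Ax$ is the least-squares fit of $g$ for either choice of $\Phi$. By (B.1), $\|Ax_k\|_\infty=M^k$. Hence $|g^i(x)|=\|Ax\|_\infty/\rho$ on $\mathcal X$.

Take distinct $x,x'\in\mathcal X$. Either one of them is zero, or $x'=-x$, or $\|Ax\|_\infty$ and $\|Ax'\|_\infty$ differ by a factor of at least $M$. In each case,
$$0<\|Ax\|_\infty+\|Ax'\|_\infty\le\frac{M+1}{M-1}\,\|A(x-x')\|_\infty .$$
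By the choice of $M$ and the finiteness of $\mathcal X$, there is $\eta>0$ such that
$$|g^i(x)-g^i(x')|\le\gamma\big(\|A(x-x')\|_\infty-2\eta\big)\qquad\forall i,\ \forall x\ne x'.\tag{B.8}$$

*The targets.* Using a one-sided form of McShane's extension formula, define
$$b^i(z)=\min_{x'\in\mathcal X}\Big\{g^i(x')+\gamma\max_{l\ne i}\big[z^l-(Ax')^l-\eta\big]_+\Big\}.$$
This function is nondecreasing, independent of $z^i$, and $\gamma$-Lipschitz for $\|\cdot\|_\infty$. We claim that
$$b(z)=g(x)\qquad\text{whenever }x\in\mathcal X\text{ and }\|z-Ax\|_\infty\le\eta.\tag{B.9}$$
The term $x'=x$ in the minimum equals $g^i(x)$. Every row of $A$ and its negative occur at least twice, so $\max_{l\ne i}(A(x-x'))^l=\|A(x-x')\|_\infty$. By (B.8), every other term is then at least $g^i(x)$. This proves (B.9). In particular $b(0)=0$, so the zero profile is an equilibrium under every law.

*The second equilibrium.* Let $\hat z_{Q,\lambda}$ be the ridge fit of $g$ under a law $Q$ on $\mathcal X$. Under the law of $X$ and with $\lambda=0$, the Gram matrix is the identity and the fit is $x\mapsto Ax$. By continuity, for small $\lambda$ and $Q$ near the law of $X$,
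$$\|\hat z_{Q,\lambda}(x)-Ax\|_\infty\le\eta/2\qquad\forall x\in\mathcal X .$$
By (B.9), the targets at this profile are exactly $g$, so it is an equilibrium under $Q$. The same holds for the targets at all nearby profiles, so $T$ maps a neighborhood of $\hat z_{Q,\lambda}$ to this equilibrium. It is nonconstant, because (B.8) gives $\|A(x-x')\|_\infty\ge2\eta$ for $x\ne x'$. Finally, the empirical laws converge a.s. to the law of $X$, and the corresponding equilibria $\hat z_{Q,\lambda}$ converge with them. ∎
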